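# Nearly Greedy Active Learning Can Be Polynomially Far from Optimal in Trigonometric Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental active learning selects each sample point by minimizing the resulting variance. In trigonometric polynomial models with uncorrelated noise of constant variance, Sugiyama and Ogawa found a greedy sequence that is also globally optimal when the sample size is a multiple of the dimension μ. We show how far this coincidence extends. In one variable, for every fixed δ > 0 and all large μ, there is a sequence of μ points, each within a factor 1+δ of the best possible next step, whose generalization error exceeds the optimum by a positive power of μ. No √μ additional points repair it. The worst-case loss is unbounded whenever δ = μ^{−o(1)}, while δ ≤ μ^{−13} guarantees asymptotic optimality at μ points. With exact minimization, every way of breaking ties is optimal at μ points if and only if the model depends on at most two variables. In the models of order (1,…,1), ties alone can produce a condition number that grows as a power of μ.

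**Keywords:** Active learning, generalization error, greedy algorithm, A-optimal design, trigonometric polynomial space.

## 1 Introduction

In *active learning*, the learner decides where the target function is observed. Two notions of optimality are in use. A design is *globally* optimal if no design of the same size has a smaller generalization error. It is *greedy* optimal if each point is the best addition to its predecessors. The first notion is the goal, and the second is what an incremental method can pursue. For least squares learning, both belong to the theory of A-optimal design (Fedorov, 1972).

Sugiyama and Ogawa (2000) proposed a two-stage greedy scheme and showed that the two notions can coincide in trigonometric polynomial models. Their Theorem 3 says that the next point of a regular grid is a greedy choice, provided that all earlier points were taken from the prescribed grids. They also proposed numerical searches that minimize the criterion only approximately. It is therefore natural to ask whether their theorem can be improved in two ways. Does nearly exact minimization give a nearly optimal design? Does exact minimization give an optimal design however ties are broken?

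In general models, exact greedy selection of μ points has an error at most of order μ (Osinsky, 2023; Kozyrev & Osinsky, 2026). Kozyrev and Osinsky also exhibit a matrix on which it misses the best subset. Mussmann (2026) determined the approximation ratio of the Bayesian greedy method up to a constant, and Madan, Singh, Tantipongpipat, and Xie (2019) found arbitrarily bad local optima of exchange methods. These negative results use candidate vectors built for the purpose. They do not apply to the trigonometric model, which is fixed in advance and in which an exact greedy sequence is optimal.

Approximate greedy selection has also been studied for Leja points (Białas-Cież & Calvi, 2012; Andrievskii & Nazarov, 2022; Pouchol, 2026). There the criterion is a determinant, and the polynomial space grows with the sequence. Our construction resembles the recursive description of Leja points on the circle (Białas-Cież & Calvi, 2012; Chkifa, 2013), with square roots replaced by roots of high order.

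In this paper, we answer both questions in the negative. The main result is a polynomial lower bound in one variable for every fixed tolerance. Together with a stability theorem, it shows that in one variable a relative accuracy polynomially small in μ is both necessary and sufficient to guarantee a bounded loss at μ points. Our lower bounds concern the worst choices permitted by the greedy rule. They make no claim about randomly generated candidates.

Sections 2 and 3 formulate the problem. Section 4 describes the construction, and Section 5 gives the results in one variable. Section 6 treats ties in several variables, and Section 7 gives a small example. The longer proofs are in the Appendix.

## 2 Formulation of the active learning problem

Let $H$ be the trigonometric polynomial space of order $(N_1,\dots,N_L)$. It is spanned by the functions $\exp(i\sum_l n_lx^{(l)})$ with $|n_l|\le N_l$, and its inner product is that of the uniform probability measure on $[-\pi,\pi]^L$. Its dimension is $\mu=\prod_l(2N_l+1)$. The *sampling function* $\psi_x\in H$ is defined by $f(x)=\langle f,\psi_x\rangle$, and $\|\psi_x\|^2=\mu$.

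A target $f\in H$ is observed at $x_1,\dots,x_m$ with uncorrelated zero-mean noise of variance $\sigma^2>0$. Put $A_mf=(f(x_j))_{j=1}^m$. The learning result $f_m$ is obtained by applying the Moore–Penrose inverse $A_m^\dagger$ to the observations. Its variance is

$$\sigma^2\operatorname{tr}(A_m^*A_m)^\dagger. \tag{1}$$

When $A_m$ is injective, the bias vanishes, and Eq.(1) equals the generalization error $J_G=E\|f_m-f\|^2$.

Since $\operatorname{tr}A_M^*A_M=M\mu$, every such design of size $M$ satisfies

$$J_G\ge\sigma^2\mu/M. \tag{2}$$

Equality is attained by a union of regular grids when $\mu$ divides $M$. For $L=1$, it is attained by equispaced points for every $M\ge\mu$ (see Sugiyama & Ogawa, 2001).

## 3 Greedy learning process

Let $J_v(x)=\sigma^2\Delta(x)$ be the change in Eq.(1) when $x$ is added. Write the orthogonal projection of $\psi_x$ onto the span of the previous sampling functions as $\sum_jc_j\psi_{x_j}$, and let $d$ be the distance from $\psi_x$ to that span. We call $x$ *admissible* if $d>0$.

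Stage 1 of the two-stage scheme selects $\mu$ admissible points. Stage 2 selects the remaining points. Both stages minimize $J_v$.

**Proposition 1** *(Sugiyama & Ogawa, 2000, Corollary 1) In Stage 1, for admissible $x$,*

$$\Delta(x)=\frac{1+\|c\|^2}{d^2}. \tag{3}$$

*In Stage 2, with $G=A_m^*A_m$,*

$$\Delta(x)=-\frac{\|G^{-1}\psi_x\|^2}{1+\langle G^{-1}\psi_x,\psi_x\rangle}. \tag{4}$$

Thus $\Delta(x)\ge1/\mu$ in Stage 1, with equality exactly when $\psi_x$ is orthogonal to its predecessors.

**Definition 1 (δ-greedy run)** *A sequence $x_1,\dots,x_\mu$ is a δ-greedy run if each point is admissible when it is added and satisfies*

$$\Delta(x_{m+1})\le(1+\delta)\inf_{x\ \mathrm{admissible}}\Delta(x).$$

*A 0-greedy run is called exact.*

The infimum is taken over the whole domain. The known upper bound for exact runs (Osinsky, 2023) extends at once to δ-greedy runs.

**Proposition 2** *Every δ-greedy run has $J_G\le\sigma^2(\mu+1)^{1+\delta}$.*

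Indeed, put $t_m=\operatorname{tr}(A_m^*A_m)^\dagger$. The means of $\|c\|^2$ and $d^2$ over $x$ are $t_m$ and $\mu-m$, so $\inf\Delta\le(1+t_m)/(\mu-m)$. Therefore

$$1+t_\mu\le\prod_{k=1}^\mu\Big(1+\frac{1+\delta}{k}\Big)\le\prod_{k=1}^\mu\Big(1+\frac1k\Big)^{1+\delta}=(\mu+1)^{1+\delta}.$$

Hence a polynomial loss is the worst that can occur for fixed δ.

## 4 Nested sampling strategy

In this section, $L=1$. Put $z=e^{ix}$ and multiply the functions in $H$ by $z^{N_1}$. Then $H$ becomes the space of polynomials of degree less than $\mu$ on the unit circle $\mathbb T$. Norms of polynomials refer to the uniform probability measure on $\mathbb T$.

Our strategy takes slightly fewer than $\mu$ equispaced points. It then supplies most of the missing points by a much coarser equispaced set, and repeats this operation.

Let $Z\subset\mathbb T$ consist of $\nu\ge0$ points. Put $P(z)=\prod_{\zeta\in Z}(z-\zeta)$, and let $\lambda_\zeta$ be the Lagrange polynomials of degree less than $\nu$. Define

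$$T(Z)=\sum_{\zeta\in Z}\|\lambda_\zeta\|^2,\qquad F_Z(\xi)=\frac{\|P\|^2}{|P(\xi)|^2}\Big(1+\sum_{\zeta\in Z}|\lambda_\zeta(\xi)|^2\Big),\qquad \varphi(Z)=\min_{\xi\in\mathbb T\setminus Z}F_Z(\xi). \tag{5}$$

Here $\sigma^2T(Z)$ is the generalization error of $Z$ in dimension $\nu$. For the empty set, $T=0$ and $F\equiv1$. Otherwise $F_Z$ is continuous off $Z$ and tends to infinity at $Z$.

The first lemma compares the points of the next equispaced set with all their competitors.

**Lemma 1** *Let $q\ge2$ divide $n$, and let $\mu=n\nu+k$ with $n/q\le k\le n/(q-1)$. Let $w\in\mathbb T$ and $\eta=w^q\notin Z$. Put*

$$X=\{z:z^n\in Z\},\qquad O=\{z:z^{n/q}=w\}.$$

*Suppose that the points sampled so far are $X\cup Y$, where $Y\subsetneq O$.*

*(a) Every admissible $z$ satisfies $n\Delta(z)\ge(q-2)\varphi(Z)$.*

*(b) Every $z\in O\setminus Y$ satisfies $n\Delta(z)\le qF_Z(\eta)+2\sqrt{F_Z(\eta)T(Z)}+T(Z)$.*

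After all of $O$ has been sampled, the design has the same form as $X$, with $n$ replaced by $n/q$ and $Z$ replaced by

$$Z'=\{z:z^q\in Z\}\cup\{w\}. \tag{6}$$

The second lemma describes this replacement.

**Lemma 2** *Let $q\ge2$ be even and $\eta=w^q\notin Z$.*

*(a) For every $z\in\mathbb T\setminus Z'$,*

$$F_{Z'}(z)\ge\tfrac12\big(F_Z(z^q)+F_Z(\eta)\big).$$

*(b) It holds that*

$$\big|T(Z')-T(Z)-F_Z(\eta)\big|\le\frac2q\sqrt{F_Z(\eta)T(Z)}.$$

By (b), each level adds about $F_Z(\eta)$ to the error, although it contains $q$ times fewer points than the preceding level. By (a), a relative excess $\epsilon$ of $F_Z(\eta)$ over its minimum raises the *minimum* at the next level by a factor of at least $1+\epsilon/2$. Small errors therefore compound from level to level.

## 5 Nearly greedy sampling in one variable

The following is our main result.

**Theorem 1** *Let $L=1$ and $0<\delta\le1$. Let $q\ge64/\delta^2$ be an even integer, and let $r\ge1$ be an integer with $q^{2r}\le\mu$. There is a δ-greedy run with the following property. For $1\le l\le r$, every design that begins with this run and has size*

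$$\mu\le M\le(1+q^{-l})\mu$$

*satisfies*

$$J_G\ge0.8\,\sigma^2\sum_{i=0}^{l-1}(1+\delta/4)^i. \tag{7}$$

The optimal error for these sizes is at most $\sigma^2$. The points after the first $\mu$ are arbitrary, so no change to Stage 2 avoids the bound.

**Corollary 1** *Let $L=1$ and $0<\delta\le1$. Let $q$ be the least even integer with $q\ge64/\delta^2$, and put*

$$\gamma=\frac{\log(1+\delta/4)}{2\log q}.$$

*If $\mu\ge q^2$, there is a δ-greedy run such that, after any addition of at most $\sqrt\mu$ points,*

$$\frac{J_G}{\sigma^2}\ge\max\left\{\frac{\mu^\gamma}{2},\ 0.8\left\lfloor\frac{\log\mu}{2\log q}\right\rfloor\right\}. \tag{8}$$

To obtain this, take $l=r=\lfloor\log\mu/(2\log q)\rfloor$. Then $\mu q^{-r}\ge\sqrt\mu$. The sum in Eq.(7) is at least $r$, and its last term is at least $(4/5)^2\mu^\gamma$.

The exponent $\gamma$ has order $\delta/\log(2/\delta)$. Corollary 1 and Proposition 2 place the worst-case loss between two positive powers of $\mu$ for every fixed $\delta>0$. The second term in Eq.(8) diverges whenever $\log(1/\delta)=o(\log\mu)$. Thus it is not enough that the tolerance tend to zero.

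A sufficiently small power of $\mu$ does suffice.

**Theorem 2** *Let $L=1$ and $0\le\delta\le\mu^{-13}$. As $\mu\to\infty$, all δ-greedy runs satisfy $J_G=\sigma^2(1+O(\mu^{-3}))$, with an absolute implied constant.*

Consequently, the number of correct digits in each minimum that is needed to guarantee a bounded loss has order exactly $\log\mu$. We have not optimized the exponent 13.

## 6 Exactly greedy sampling in several variables

Any orthogonal family of sampling functions can begin an exact run. The issue is whether it can be completed to an orthogonal basis. For exponentials on a cube, maximal orthogonal families are complete in dimensions one and two, but need not be in higher dimensions (Lagarias, Reeds, & Wang, 2000; Kolountzakis, Lev, & Matolcsi, 2024). The finite analogue of the positive half removes the condition on the earlier points from the theorem of Sugiyama and Ogawa.

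**Theorem 3** *Suppose that at most two of the $N_l$ are positive. If both stages minimize $J_v$ exactly, then $J_G=\sigma^2\mu/M$ whenever $\mu$ divides $M$, however ties are broken.*

With more variables, an orthogonal family can leave a subspace that no sample point observes well.

**Theorem 4** *There are absolute constants $0<\theta<1$ and $c_0>0$ with the following property. Suppose that at least $3s$ of the $N_l$ are positive, where $s\ge1$. There is an orthogonal family of sampling functions whose span has a nonzero orthogonal complement $W$, and the orthogonal projection $P_W$ satisfies*

$$\|P_W\psi_x\|^2\le\theta^s\mu\quad\text{for all }x. \tag{9}$$

*Some exact run begins with this family. Every completion of the family to $\mu$ admissible points satisfies the following.*

*(a) Each remaining step has $J_v\ge\theta^{-s}\sigma^2/\mu$.*

*(b) The condition number of $A_\mu^*A_\mu$ is at least $\theta^{-s}$.*

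*(c) For the family with $s=1$, $J_G\ge(1+c_0)\sigma^2$.*

On the regular grid, every step of Stage 1 costs $\sigma^2/\mu$ and the condition number is one. For order $(1,\dots,1)$ and $s=\lfloor L/3\rfloor$, the factor $\theta^{-s}$ grows as a power of $\mu=3^L$. The constants given by the proof are weak: $\theta=1-45^{-3}$ and $c_0=4\cdot10^{-7}$.

The case $s=1$ adapts the "Shifts" unextendible product basis of Bennett et al. (1999). For larger $s$, we construct a family whose *complement* is a tensor power. This differs from taking tensor powers of the family itself, as in DiVincenzo et al. (2003).

## 7 Illustrative example

Let $L=1$ and $\mu\ge3$. Sample the $(\mu-1)$-th roots of unity in any order, and then choose the last point exactly greedily.

Restricted to their first $\mu-1$ coordinates, the vectors $(1,z,\dots,z^{\mu-1})$ at these roots are orthogonal and have squared norm $\mu-1$. Hence $d^2\ge(\mu-1)(1+\|c\|^2)$ in each of the first $\mu-1$ steps. By Eq.(3), these steps have $\Delta\le1/(\mu-1)$. Since $\Delta\ge1/\mu$ always holds, the run is δ-greedy with $\delta=1/(\mu-1)$.

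The final design is Eq.(6) with $Z=\{1\}$ and $q=\mu-1$. Here $T(Z)=1$ and $F_Z(\eta)=4/|\eta-1|^2\ge1$, so Lemma 2(b) gives

$$J_G\ge\Big(2-\frac2{\mu-1}\Big)\sigma^2.$$

For $\mu=1001$, every step is within 0.1 percent of the best available step, yet the error is at least 1.998 times the optimum. In particular, the tolerance in Theorem 2 cannot be raised to $1/(\mu-1)$.

## 8 Conclusion

The agreement between greedy and global optimality survives arbitrary ties in at most two variables. In one variable, it survives asymptotically under a tolerance of $\mu^{-13}$. It fails by a power of $\mu$ under any fixed tolerance in one variable, and it fails under exact minimization in three or more variables.

Three quantitative questions remain. The exponents in Corollary 1 and Proposition 2 do not match. The largest tolerance that guarantees asymptotic optimality is located only between the orders $\mu^{-13}$ and $\mu^{-1}$. Finally, we have not shown that ties alone can make $J_G/\sigma^2$ unbounded.

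# Appendix

In Appendices A–C, we write $e_m(z)=(1,z,\dots,z^{m-1})^\top$. We use $e_\mu(z)$ as the sampling function, since complex conjugation and factors of modulus one do not affect Eqs.(1) and (3). In Stage 1, a point is admissible exactly when it is new, by the Vandermonde determinant.

## A Proof of Lemma 1

Put $g=P/\|P\|$, and define vectors indexed by $Z$:

$$b=(\langle\lambda_\zeta,g\rangle)_\zeta,\qquad v(\xi)=(\lambda_\zeta(\xi)/g(\xi))_\zeta.$$

Then

$$\|b\|^2\le T(Z),\qquad F_Z(\xi)=|g(\xi)|^{-2}+\|v(\xi)\|^2. \tag{10}$$

Every polynomial $p$ of degree at most $\nu$ satisfies $p=\sum_\zeta p(\zeta)(\lambda_\zeta-b_\zeta g)+\langle p,g\rangle g$. Applying Lagrange interpolation and this identity to monomials, we obtain

$$e_\nu(\xi)=g(\xi)\sum_\zeta v_\zeta(\xi)e_\nu(\zeta),\qquad e_{\nu+1}(\xi)=g(\xi)\Big[\sum_\zeta(v_\zeta(\xi)-b_\zeta)e_{\nu+1}(\zeta)+u\Big]. \tag{11}$$

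Here $u$ is the conjugate coefficient vector of $g$. It is a unit vector orthogonal to every $e_{\nu+1}(\zeta)$.

Split the coordinates of $\mathbf C^\mu$ into blocks according to their residue $s$ modulo $n$. Block $s$ of $e_\mu(z)$ is $z^se_{\nu+1}(z^n)$ for $0\le s<k$, and $z^se_\nu(z^n)$ for $k\le s<n$. Block $s$ of $\sum_{x\in X}c_xe_\mu(x)$ is thus a combination of the vectors $e_{\nu+1}(\zeta)$ or $e_\nu(\zeta)$, with coefficients

$$\hat c_{\zeta,s}=\sum_{x^n=\zeta}c_xx^s.$$

By discrete Fourier inversion, these coefficients can be prescribed freely, and $\sum_x|c_x|^2=n^{-1}\sum_{\zeta,s}|\hat c_{\zeta,s}|^2$.

The orthogonal complement of the span of $\{e_\mu(x)\}_{x\in X}$ therefore consists of one copy of $\mathbf Cu$ in each of the first $k$ blocks. Identify it with $\mathbf C^k$. For admissible $z$ and $\xi=z^n$, the component of $e_\mu(z)$ in this complement is $g(\xi)e_k(z)$. For $y\in Y$, it is $g(\eta)e_k(y)$.

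Let $\sum_{y\in Y}\beta_ye_k(y)$ be the projection of $e_k(z)$ onto the span of $\{e_k(y)\}_{y\in Y}$. Let $d_0$ be the corresponding distance, and put $B_s=\sum_y\beta_yy^s$. In Eq.(3), we then have $d=|g(\xi)|d_0$ and $c_y=\beta_yg(\xi)/g(\eta)$. The coefficients on $X$ follow by applying Eq.(11) to the blocks of $e_\mu(z)-\sum_yc_ye_\mu(y)$. This gives

$$\begin{aligned}d_0^2\Delta(z)={}&\frac1{|g(\xi)|^2}+\frac{\|\beta\|^2}{|g(\eta)|^2}+\frac1n\sum_{s=0}^{k-1}\big\|z^s(v(\xi)-b)-B_s(v(\eta)-b)\big\|^2\\&+\frac1n\sum_{s=k}^{n-1}\big\|z^sv(\xi)-B_sv(\eta)\big\|^2.\end{aligned} \tag{12}$$

We first prove (a). The last sum contains $q-2$ disjoint intervals of $k$ consecutive indices. On each interval, $(z^s)_s$ is $e_k(z)$ times a factor of modulus one, and $(B_s)_s$ belongs to the span of $\{e_k(y)\}_{y\in Y}$. Considering each component $\zeta$ separately, we see that the interval contributes at least $d_0^2\|v(\xi)\|^2$ to the sum. Also $d_0^2\le k\le n/(q-1)$. Hence

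$$n\Delta(z)\ge\frac{q-1}{|g(\xi)|^2}+(q-2)\|v(\xi)\|^2\ge(q-2)\varphi(Z).$$

For (b), let $z\in O\setminus Y$, so that $\xi=\eta$. The vectors $e_{n/q}(y)$ with $y\in O$ are orthogonal, and so are the vectors $e_n(y)$. Since $k\ge n/q$,

$$d_0^2=\sum_{s=0}^{k-1}|z^s-B_s|^2\ge\frac nq(1+\|\beta\|^2),\qquad\sum_{s=0}^{n-1}|z^s-B_s|^2=n(1+\|\beta\|^2).$$

Substituting the two equalities into Eq.(12) yields

$$\Delta(z)=F_Z(\eta)\frac{1+\|\beta\|^2}{d_0^2}+\frac{\|v(\eta)-b\|^2-\|v(\eta)\|^2}{n}. \tag{13}$$

The lower bound on $d_0^2$ and Eq.(10) give (b). ■

## B Proof of Lemma 2

Eq.(5) can be written as

$$F_Z(\xi)=\|P\|^2\Big(\frac1{|P(\xi)|^2}+\sum_{\zeta\in Z}\frac1{|P'(\zeta)|^2|\xi-\zeta|^2}\Big).$$

The monic polynomial vanishing on $Z'$ is $(z-w)P(z^q)$. Its squared norm is $2\|P\|^2$, because $zP(z^q)$ and $P(z^q)$ have no monomial in common. With $\xi=z^q$, it follows that

$$F_{Z'}(z)=2\|P\|^2\left[\frac{|P(\xi)|^{-2}+|P(\eta)|^{-2}}{|z-w|^2}+\sum_{\zeta\in Z}\frac{S_\zeta}{|P'(\zeta)|^2}\right], \tag{14}$$

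where

$$S_\zeta=\frac1{q^2}\sum_{\omega^q=\zeta}\frac1{|z-\omega|^2|w-\omega|^2}.$$

Since $|z-w|^2\le4$, part (a) follows once we prove

$$S_\zeta\ge\frac14\Big(\frac1{|\xi-\zeta|^2}+\frac1{|\eta-\zeta|^2}\Big). \tag{15}$$

Write $z=\omega e^{2i\alpha}$ and $w=\omega e^{2i\beta}$. As $\omega$ varies, we may let $\alpha$ and $\beta$ advance together in steps of $\pi/q$. Then $\tau=\alpha-\beta$ is fixed and $\sin\tau\ne0$. The addition formulas give

$$\frac{\sin^2\tau}{\sin^2\alpha\sin^2\beta}=(\cot\beta-\cot\alpha)^2=\csc^2\alpha+\csc^2\beta-2\cot\tau\,(\cot\beta-\cot\alpha).$$

We sum this using

$$\sum_{j=0}^{q-1}\cot(\alpha+\pi j/q)=q\cot q\alpha,\qquad\sum_{j=0}^{q-1}\csc^2(\alpha+\pi j/q)=q^2\csc^2q\alpha.$$

With $U=\csc q\alpha$ and $V=\csc q\beta$, the result is

$$16S_\zeta\sin^2\tau=U^2+V^2-2\,\frac{\cot\tau\,\sin q\tau}{q}\,UV.$$

Because $q$ is even, $|\sin q\tau|\le(q/2)|\sin2\tau|$. The fraction therefore has modulus at most $\cos^2\tau$, and the right-hand side is at least $(U^2+V^2)\sin^2\tau$. Since $U^2=4/|\xi-\zeta|^2$ and $V^2=4/|\eta-\zeta|^2$, Eq.(15) follows.

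For (b), use Appendix A with $n=q$, $k=1$, and $Y=\emptyset$. The matrix $\sum_{x\in X}e_\mu(x)e_\mu(x)^*$ is block diagonal. Of its blocks, $q-1$ equal $q\sum_\zeta e_\nu(\zeta)e_\nu(\zeta)^*$, whose inverse has trace $T(Z)/q$.

The remaining block has $\nu+1$ in place of $\nu$. In that dimension, the minimum-norm Lagrange polynomials are $\lambda_\zeta-b_\zeta g$. The generalized inverse of this block thus has trace $(T(Z)-\|b\|^2)/q$.

The variance of $X$ is therefore $\sigma^2(T(Z)-\|b\|^2/q)$. Adding $w$ and using Eq.(13) with $d_0=1$, we obtain

$$T(Z')=T(Z)+F_Z(\eta)-\frac2q\operatorname{Re}\langle v(\eta),b\rangle.$$

Eq.(10) completes the proof. ■

## C Proof of Theorem 1

**The sets $Z_l$.** Start with $Z_0=\emptyset$ and $\eta_0=1$. For $l\ge1$, choose $\eta_l$ by continuity so that

$$F_{Z_l}(\eta_l)=(1+\delta/2)\varphi(Z_l).$$

Choose $w_l$ with $w_l^q=\eta_l$, and obtain $Z_{l+1}$ from Eq.(6). Then $Z_l$ has $\nu_l=(q^l-1)/(q-1)$ points.

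Write $F_l=F_{Z_l}(\eta_l)$ and $T_l=T(Z_l)$. Lemma 2(a) gives $\varphi(Z_1)\ge1$, and $\varphi(Z_{l+1})\ge(1+\delta/4)\varphi(Z_l)$ for $l\ge1$. Hence

$$F_0=1,\qquad F_{l+1}\ge(1+\delta/4)F_l.$$

Put $K=8/\delta$, and note that $2\sqrt K/q<0.1$. We claim that $T_l\le KF_l$. This holds for $l=0$. If it holds for $l$, Lemma 2(b) gives

$$0.9F_l\le T_{l+1}-T_l\le1.1F_l.$$

Thus $T_{l+1}\le(K+2)F_l=K(1+\delta/4)F_l\le KF_{l+1}$, which proves the claim. Summation also gives

$$T_l\ge0.9\sum_{i=0}^{l-1}(1+\delta/4)^i. \tag{16}$$

**The run.** Write $\mu=a\nu_r+\rho$ with integers $a$ and $0\le\rho<\nu_r$. Since $\mu\ge q^{2r}$, we have $a\ge q^r>(q-1)\rho$. For $0\le l\le r$, put

$$n_l=aq^{r-l},\qquad X_l=\{z:z^{n_l}\in Z_l\},\qquad k_l=\mu-n_l\nu_l=a\nu_{r-l}+\rho.$$

Then $(q-1)k_l=n_l-a+(q-1)\rho\le n_l$. For $l<r$, we also have $k_l\ge n_l/q$ and

$$X_{l+1}=X_l\cup\{z:z^{n_l/q}=w_l\}.$$

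Sample $X_1,\ X_2\setminus X_1,\ \dots,\ X_r\setminus X_{r-1}$ in turn, in any order within each set. Lemma 1 applies to every step. Using $T_l\le KF_l$ and $2\sqrt K\le K$, the ratio of the chosen $\Delta$ to its infimum is at most

$$(1+\delta/2)\frac{1+2K/q}{1-2/q}\le\frac{(1+\delta/2)(1+\delta/4)}{1-\delta/32}\le1+\delta.$$

Choose the remaining $\rho$ points by any δ-greedy steps. The result is a δ-greedy run.

**The error of a continuation.** Fix $l$, and write $n=n_l$, $k=k_l$, and $j=M-\mu$. Since $\mu=k_0\le n_0/(q-1)$, the hypothesis on $M$ gives $j\le n/(q-1)$.

Let $G=\sum e_\mu(x)e_\mu(x)^*$, where the sum is over the whole design. Let $G_E$ be its principal submatrix on the blocks $k\le s<n$ of Appendix A. The Schur complement formula gives $\operatorname{tr}G^{-1}\ge\operatorname{tr}G_E^{-1}$.

The contribution $G_0$ of $X_l$ to $G_E$ is block diagonal. It has $n-k$ blocks, and the inverse of each has trace $T_l/n$. In particular, $\|G_0^{-1}\|\le T_l/n$.

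The design has $k+j$ other points. Hence $G_0^{-1}-G_E^{-1}$ is positive semidefinite, with rank at most $k+j$ and norm at most $T_l/n$. Consequently,

$$\frac{J_G}{\sigma^2}\ge\frac{n-2k-j}{n}\,T_l\ge\Big(1-\frac3{q-1}\Big)T_l\ge\frac{20}{21}T_l.$$

Together with Eq.(16), this proves Eq.(7). ■

## D Proof of Theorem 2

Write $x=2\pi t/\mu$, with $t$ taken modulo $\mu$. The inner product of the normalized sampling functions at $t$ and $t'$ is $\kappa(t-t')$, where

$$\kappa(t)=\frac{\sin\pi t}{\mu\sin(\pi t/\mu)}. \tag{17}$$

Translate the run so that $t_1=0$. For large $\mu$, we show by induction on $m$ that

$$t_j=n_j+\epsilon_j,\qquad|\epsilon_j|\le m\mu^{-5}\qquad(1\le j\le m),$$

where the integers $n_j$ are distinct modulo $\mu$. All implied constants below are absolute.

Under this hypothesis, the normalized Gram matrix $\Gamma$ has off-diagonal entries $O(\mu^{-4})$. Hence $\|\Gamma-I\|=O(\mu^{-3})$. For an admissible $t$, put $u=(\kappa(t-t_j))_j$ and $S(t)=\|u\|^2$. Eq.(3) becomes

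$$\mu\Delta(t)-1=\frac{\|\Gamma^{-1}u\|^2+\langle\Gamma^{-1}u,u\rangle}{1-\langle\Gamma^{-1}u,u\rangle}.$$

This is always at least $S(t)$. It equals $2S(t)(1+O(\mu^{-3}))$ when $S(t)\le\mu^{-3}$.

Let $m<\mu$. At an unused integer, $S=O(\mu^{-8})$, because the inverse squared distances to the $n_j$ have a bounded sum. The point $t$ selected by the run therefore also has $S(t)=O(\mu^{-8})$. Since

$$S(t)\ge\kappa(t)^2\ge\mu^{-2}\sin^2\pi t,$$

we have $t=n+\epsilon$ with $n$ an integer and $\epsilon=O(\mu^{-3})$. The integer $n$ is unused, since otherwise one term of $S(t)$ would be close to one.

For $\epsilon'=O(\mu^{-3})$, termwise expansion gives $S(n+\epsilon')=(1+O(\mu^{-3}))Q(\epsilon')$, where

$$Q(\epsilon')=\sum_jp_j(\epsilon'-\epsilon_j)^2,\qquad p_j=\frac{\pi^2}{\mu^2\sin^2(\pi(n-n_j)/\mu)}.$$

Put $p=\sum_jp_j$, so that $\mu^{-2}\le p=O(1)$, and let $\bar\epsilon=\sum_jp_j\epsilon_j/p$. Comparing $t$ with the admissible point $n+\bar\epsilon$ in Definition 1 yields

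$$Q(\epsilon)\le(1+O(\mu^{-3}))Q(\bar\epsilon)+O(\delta).$$

Now $Q(\epsilon)=Q(\bar\epsilon)+p(\epsilon-\bar\epsilon)^2$ and $Q(\bar\epsilon)\le Q(0)\le p\mu^{-8}$. Therefore

$$(\epsilon-\bar\epsilon)^2=O(\mu^{-11}+\delta\mu^2)=O(\mu^{-11}).$$

For large $\mu$, this gives $|\epsilon|\le|\bar\epsilon|+\mu^{-5}\le(m+1)\mu^{-5}$, completing the induction. At $m=\mu$, we obtain $J_G=\sigma^2\mu^{-1}\operatorname{tr}\Gamma^{-1}=\sigma^2(1+O(\mu^{-3}))$. ■

## E Proof of Theorem 3

Variables of order zero may be added or removed, so we take $L=2$. Put $\mu_l=2N_l+1$, and rescale variable $l$ to have period $\mu_l$. By Eq.(17), two sampling functions are orthogonal exactly when, in some variable $l$, their points differ by an integer that is nonzero modulo $\mu_l$.

Consider a nonempty orthogonal family with fewer than $\mu$ members. Label each point by its two coordinates modulo one. Any two labels agree in at least one position. It follows that all labels agree in one common position. Indeed, if two labels differ in the first position, they agree in the second, and every other label must agree with them there.

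Suppose that the common position is the first. The first coordinates then lie on one grid of $\mu_1$ values. Some grid value is used by fewer than $\mu_2$ points. The second coordinates of those points lie on one grid of $\mu_2$ values, and we choose an unused value on it. If there are no such points, any second coordinate will do. The new sampling function is orthogonal to the whole family.

Thus an orthogonal extension always exists, and Eq.(3) forces Stage 1 to produce an orthogonal basis.

For Stage 2, we follow the calculation of Sugiyama and Ogawa (2000, Appendix C). Suppose that the design consists of $p\ge1$ orthogonal bases and an incomplete orthogonal family. Let $\Pi$ be the projection onto the span of that family, so that $A_m^*A_m=\mu(pI+\Pi)$. With $t=\|\Pi\psi_x\|^2/\mu$, Eq.(4) gives

$$-\mu\Delta(x)=\frac{(1-t)p^{-2}+t(p+1)^{-2}}{(1-t)(1+p^{-1})+t(1+(p+1)^{-1})}.$$

This is a weighted mean of $1/(p(p+1))$ and $1/((p+1)(p+2))$, and it is largest exactly at $t=0$. That value is attainable, as shown above. Hence each successive block of $\mu$ points gives an orthogonal basis, and equality holds in Eq.(2). ■

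## F Proof of Theorem 4

Call an orthogonal projection *samplable* if its range has an orthogonal basis of sampling functions. The identity is samplable. Orthogonal sums, and tensor products over disjoint sets of variables, preserve this property. In this appendix, $\bar a$ denotes $I-a$.

**One variable.** Consider a variable of order $N\ge1$, rescaled to have period $2N+1$. Let $a$ project onto the sampling functions at $0,2,\dots,2N$. Let $a'$ project onto those at the same points shifted by $1/2$. All four projections $a,\bar a,a',\bar a'$ are samplable.

Fix a point $t$ with normalized sampling function $u$, and call $\langle au,u\rangle$ the *weight* of $a$. Three consecutive integers lie within distance $3/2$ of $t$. They include a point belonging to $a$ and a point belonging to $\bar a$. Since $\kappa(t)^2\ge\sin^2(\pi t)/(\pi t)^2$, both weights are at least $4\sin^2(\pi t)/(9\pi^2)$. Similarly, the weights of $a'$ and $\bar a'$ are at least $4\cos^2(\pi t)/(9\pi^2)$.

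In one of the two pairs, both weights are therefore at least $2/(9\pi^2)>1/45$. The weights in the other pair sum to one. Thus at most one of the four weights is less than $1/45$.

**Three variables.** Define $b,b'$ and $c,c'$ in the same way for two more variables. Put

$$G_1=a\otimes b\otimes c+\bar a\otimes b'\otimes c',\qquad G_2=a'\otimes\bar b\otimes\bar c'+\bar a'\otimes\bar b'\otimes\bar c.$$

Any two of the four terms have complementary factors in some variable, so they are mutually orthogonal. Each $G_i$ is samplable. So is each $\bar G_i$. For example,

$$\bar G_1=a\otimes(\bar b\otimes I+b\otimes\bar c)+\bar a\otimes(\bar b'\otimes I+b'\otimes\bar c').$$

Let $h=I-G_1-G_2$. Each of the twelve factors occurs in exactly one term, and at any point at most three of them have weight below $1/45$. Some term thus has weight at least $45^{-3}$. The weight of $h$ is consequently at most $\theta=1-45^{-3}$ at every point.

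To bound the rank of $h$, consider six independent coins whose probabilities are the normalized traces of $a,a',b,b',c,c'$. These lie in $[1/3,2/3]$. The normalized traces of the four terms are the probabilities of four disjoint events with eight outcomes each. There remain 32 outcomes, so the normalized trace of $h$ is at least $32/729$.

**Tensor powers of the complement.** Suppose that $E_1,E_2$ are mutually orthogonal projections such that each $E_i$ and $\bar E_i$ is samplable. Using three new variables, define

$$E_i^+=\bar E_i\otimes G_i+E_i\otimes\bar G_{3-i}\qquad(i=1,2).$$

This projection is samplable, and so is its complement $\bar E_i\otimes\bar G_i+E_i\otimes G_{3-i}$. Since $\bar G_{3-i}=G_i+h$, we also have $E_i^+=I\otimes G_i+E_i\otimes h$. It follows that

$$E_1^+E_2^+=0,\qquad I-E_1^+-E_2^+=(I-E_1-E_2)\otimes h.$$

Starting from $E_i=G_i$, induction shows that $I-h^{\otimes s}$ is samplable. Taking the tensor product with the identity in the remaining variables gives an orthogonal family with $P_W=h^{\otimes s}\otimes I\ne0$. Sampling functions are product vectors, so weights multiply, and Eq.(9) follows.

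**Consequences.** Each member of the family has $\Delta=1/\mu$, which is the least possible value. The family extends to an exact run, because $\Delta$ tends to infinity as $d\to0$ and so attains its infimum on the torus.

In every later step, the orthogonal complement of the current span lies in $W$. Thus $d^2\le\theta^s\mu$, and Eq.(3) gives (a).

Let $k=\dim W$. Only the last $k$ points contribute to $\operatorname{tr}(P_WA_\mu^*A_\mu)$, so this trace is at most $k\theta^s\mu$. The least eigenvalue of $A_\mu^*A_\mu$ is therefore at most $\theta^s\mu$. The mean eigenvalue is $\mu$, which gives (b).

For $s=1$, summing the increments gives

$$\frac{J_G}{\sigma^2}\ge\frac{\mu-k}{\mu}+\frac{k}{\theta\mu}\ge1+\frac{32}{729}(1-\theta)>1+4\cdot10^{-7}.$$

This proves (c). ■
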